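# The optimal polynomial-time rate for elliptical densities with piecewise polynomial radial part, assuming hardness of continuous LWE

Claude

*Autonomous unpublished manuscript*

**Abstract**

An elliptical density on $\mathbb R^d$ requires smoothing in only one variable. We determine what its unknown location and scatter cost when $d$ grows and the estimator has to be computed. Let the radial density be piecewise polynomial with $k$ coefficients, and let the $n$ observations come from a density within a known total variation distance $\varepsilon$ of this model. With unlimited computation, squared Hellinger error $\varepsilon+(d^2+k)/n$ is attainable up to logarithms. We construct an estimator whose total variation and squared Hellinger errors are at most $k(\varepsilon+d/\sqrt n)$ up to logarithms. Its running time is polynomial in $n$, $d$ and a bit-length parameter. Suppose that continuous learning with errors is hard, and that $k$, $n/d^2$ and $1/\varepsilon$ are positive powers of $d$ ($\varepsilon=0$ is allowed). Then no polynomial-time estimator improves on $\min\{1,k(\varepsilon+d/\sqrt n)\}$ by a power of $d$, in either loss. Under Hellinger loss, a conditional gap persists for twice differentiable radial densities.

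*AMS subject classifications:* 62G07; 62H12; 62G35; 68Q17

*Keywords:* Elliptical distributions; Curse of dimensionality; Statistical–computational gap

## 1. Introduction

Elliptical symmetry is a classical remedy for the curse of dimensionality. Building on Stute and Werner [18], Liebscher [14] plugged estimates of location and scatter into a univariate kernel estimator. He showed that, for fixed $d$ and away from the centre, the one-dimensional rate results. Later work includes mixture sieves [3] and high-dimensional versions of the estimator [15]. For log-concave elliptical densities, Xu and Samworth [19] obtained squared Hellinger risk $n^{-4/5}$ when the parameters are known. With plug-in estimates their worst-case bound is $d^{3/2}/\sqrt n$, up to logarithms.

The model is meant for large $d$, and it never holds exactly. We therefore ask how far the reduction to one dimension survives in that situation.

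An elliptical density has the form

$$f(x)=\det(\Sigma)^{-1/2}g\big((x-\mu)^T\Sigma^{-1}(x-\mu)\big)\qquad(x\in\mathbb R^d,\ d\ge2).\tag{1.1}$$

It is the density of $\mu+R\Sigma^{1/2}U$, where $U$ has the uniform law $\sigma$ on the unit sphere and $R>0$ is independent of $U$. We call the density $p$ of $R$ the *radial density*. No moments are assumed.

Suppose $p$ is described by $k$ coefficients and the model holds up to total variation distance $\varepsilon$. We prove the following error bounds, with logarithms omitted.

| | total variation | squared Hellinger |
|---|---|---|
| unlimited computation | $\varepsilon+\sqrt{(d^2+k)/n}$ | $\varepsilon+(d^2+k)/n$ |
| polynomial time, $\varepsilon$ known | $k(\varepsilon+d/\sqrt n)$ | $k(\varepsilon+d/\sqrt n)$ |

Our main result is that the second row, truncated at 1, is optimal up to a factor $d^{o(1)}$. This holds under a standard lattice hardness assumption, when $k$, $n/d^2$ and $1/\varepsilon$ are positive powers of $d$, and also when $\varepsilon=0$. In this regime there are three consequences.

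- The parametric and nonparametric costs add for unrestricted estimators, but multiply for efficient ones. For $\varepsilon=0$, about $d^2+k$ observations suffice for consistency, while polynomial time requires about $d^2k^2$.
- Even if $k$ is an arbitrarily small power of $d$, the squared Hellinger rate drops from $1/n$ to $1/\sqrt n$.
- Efficient estimators must amplify the model error by a factor of about $k$.

Several ingredients have precedents. Differences of observations remove the centre as in Dümbgen [10]. Robust elliptical scatter and location estimation are treated in [16,17]. Those papers use spatial signs and the Huber loss, to which our pilot steps are related. The reweighting in Lemma 4.1 follows the robust estimation of Chow parameters in [9]. Scanning all scales for a direction of improvement resembles the regression algorithm of Compton and Schramm [5]. That paper and [7] prove statistical query lower bounds for regression with a noiseless subpopulation.

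Rejection sampling on a continuous LWE label is due to Bruna et al. [4], who used it to prove hardness for Gaussian mixtures. Our problem becomes easy at a polynomial sample size, so the reduction has to locate that size. We do this by hiding the secret inside a Gaussian posterior distribution.

Section 2 describes the efficient estimator, Section 3 states the results, and Section 4 contains the proofs.

## 2. Estimators

Write $d_{TV}(f_1,f_2)=\frac12\int|f_1-f_2|$ and $H^2(f_1,f_2)=\frac12\int(\sqrt{f_1}-\sqrt{f_2})^2$, so that $H^2\le d_{TV}$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Unless otherwise stated, $c$ and $C$ are positive universal constants which may change from line to line. Algorithms may be randomized. They are described in exact real arithmetic, and rounding is not tracked.

Let $\mathscr P(k)$ be the set of densities on $(0,\infty)$ with the following property. For some $l,s$ with $ls\le k$, the density is a polynomial of degree less than $s$ on each interval of a partition into $l$ intervals. Let $\mathscr E(d,k)$ be the set of densities (1.1) with $p\in\mathscr P(k)$, and put $a_k(p)=\inf_{p'\in\mathscr P(k)}d_{TV}(p,p')$.

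We observe an i.i.d. sample of size $n$ from a density $f_0$. We know $\varepsilon$ such that $d_{TV}(f_0,f)\le\varepsilon$ for some elliptical $f$. For a large universal constant $A$, put

$$\lambda=\ln n,\qquad \varepsilon_i=(\varepsilon+d/\sqrt n)\lambda^{A+6i}\quad(i=0,\dots,4).$$

We may suppose that $n$ is large and $\varepsilon_4\le1$, since our upper bound is otherwise trivial. Half of the sample is divided into $O(\lambda)$ blocks of size $N\asymp n/\lambda$. Each update in Steps 1 and 2 uses a new block, and Step 3 uses a single further block.

Given a block $X_1,\dots,X_N$ and a vector-valued function $\xi$, the *weights at level $\alpha$* are numbers $w_i\in[0,1]$ with $\sum w_i\ge(1-2\alpha)N$ that minimize

$$\Big\|N^{-1}\sum_i w_i\xi(X_i)\xi(X_i)^T\Big\|$$

up to an additive error $\alpha$. They are found by semidefinite programming.

We use two published algorithms.

**(G)** ([8]) Let $\alpha\le c$. Take at least $j^2\alpha^{-2}\ln^C(jn/\alpha)$ observations from a law within total variation distance $\alpha$ of $\mathscr N(0,S)$ on $\mathbb R^j$. In polynomial time one obtains $\hat S$ with $\|S^{-1/2}\hat SS^{-1/2}-I\|_F\le C\alpha\ln^2(1/\alpha)$, with probability at least $1-1/n$.

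**(P)** ([1, Theorem 1 and Section 1.1]) Take $n$ observations from a univariate density, and fix $l,s$. In polynomial time one obtains a piecewise polynomial whose $L^1$ error is at most $4\,\mathrm{opt}+C\sqrt{ls/n}$, with probability at least $0.9$. Here opt is the best $L^1$ error with $l$ pieces of degree less than $s$.

**Step 1 (pilot scatter).** Let $W$ denote a difference of two observations and $W_{[j]}$ its first $j$ coordinates. Fix a small constant $c_1$. Start with $j=\min\{d,\lceil1/c_1\rceil\}$ and with Tyler's estimator $\hat\Sigma$, computed from a large constant number of vectors $W_{[j]}$.

An *update* from dimension $j$ to dimension $j'\ge j$ applies (G) to independent copies of

$$\chi_j\,W_{[j']}\big/|\hat\Sigma^{-1/2}W_{[j]}|,\tag{2.1}$$

where $\chi_j$ is an independent chi variable with $j$ degrees of freedom. The values of $\alpha$ are given in the proof of Lemma 4.2. Update with $j'=\min\{d,\lfloor(1+c_1)j\rfloor\}$ until $j=d$. Then continue as follows.

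- If $d\ge\lambda^5$, make $\lceil2\lambda\rceil$ further updates with $j'=j=d$.
- If $d<\lambda^5$, whiten the data by $\hat\Sigma^{-1/2}$. Estimate $\Sigma_{ij}/\Sigma_{jj}$ for $i<j$ by the sample median of $W_i/W_j$, and $(\Sigma_{ii}/\Sigma_{11})^{1/2}$ by that of $|W_i/W_1|$.

Finally, whiten all data by the resulting scatter estimate.

**Step 2 (pilot centre).** Let $I_j$ be the interval between the empirical quantiles of orders $\frac12\pm\varepsilon_0$ of coordinate $j$. Move the origin to the midpoint of $\prod_jI_j$ and put $\rho=\sqrt d\max_j|I_j|$. Repeat the following.

- Put $t=\lambda^2\sqrt d\,\rho$ and $\hat a=N^{-1}\sum_i\min\{1,t/|X_i|\}$. Stop if $\hat a\le\varepsilon_2$.
- Otherwise take the weights at level $\varepsilon_0$ for $\xi(x)=\sqrt d\,x/\max\{|x|,t\}$. Move the origin to $t(\sqrt d\,\hat aN)^{-1}\sum_iw_i\xi(X_i)$ and replace $\rho$ by $3\rho/4$.

Denote the final value of $t$ by $t_0$.

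**Step 3 (fitting all contours).** The pilots can be far too coarse, because $R$ may concentrate in arbitrarily thin shells. We refine them within

$$K=\{\theta=(\Omega,v):\ \Omega=\Omega^T,\ \operatorname{tr}\Omega=d,\ \|\Omega-I\|_F\le\varepsilon_1,\ |v|\le2\rho\}.$$

Put $r_\theta(x)=|\Omega^{1/2}x-\Omega^{-1/2}v|$. Let the components of $\Phi$ be an orthonormal basis, in $L^2(\sigma)$, of the mean-zero polynomials of degree at most two. Take the weights at level $\lambda\varepsilon_2$ for $\xi(x)=\Phi(x/|x|)$, and define

$$\hat S(\theta,t)=N^{-1}\sum_iw_i\,\mathbf 1\{r_\theta(X_i)>t\}\,\Phi(X_i/|X_i|).$$

This statistic measures dependence between the candidate radius and the direction. For a symmetric traceless $\Delta$ and $b\in\mathbb R^d$, define $z_t(\Delta,b)$ by

$$\langle z_t(\Delta,b),\Phi(u)\rangle=t^2u^T\Delta u-2t\,b^Tu.$$

Run the ellipsoid method in the coordinates $(\Omega,v/\rho)$ on the affine hull of $K$. Start from the ball of radius 3 about $(I,0)$. At the current centre $\theta$, proceed as follows.

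- If $\theta\notin K$, separate it from $K$.
- If $\theta\in K$ and $|\hat S(\theta,t)|>\varepsilon_4$ for some $t\ge t_0$, keep the half-space
$$\{\theta':\langle z_t(\theta'-\theta),\hat S(\theta,t)\rangle\le0\}.\tag{2.2}$$
- Otherwise stop and put $\hat\theta=\theta$.

At most $N+1$ values of $t$ have to be checked.

**Step 4 (radial density).** Apply (P), for all $l,s$ with $ls\le n$, to the radii $r_{\hat\theta}(X_i)$ of the third quarter of the sample. Normalize the positive parts of the outputs. On the last quarter, select one of them, $\hat p$, by the minimum distance method [6, Theorem 6.3]. The estimator $\hat f_n$ is the elliptical density with radius function $r_{\hat\theta}$ and radial density $\hat p$.

## 3. Rates of convergence of the density estimators

Let $L$ be the smallest positive integer such that $\Sigma$ has condition number at most $2^L$ and

$$\sup_{r>0}\mathbb P\{r\le R\le(1+2^{-L})r\}\le1/n.$$

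It is always finite, and it measures the number of bits needed to resolve the distribution. It affects the running time but not the error.

**Theorem 3.1.** *Let $f$ be elliptical, with a radial density $p$ that is monotone on each of $j$ intervals partitioning $(0,\infty)$. Let $d_{TV}(f_0,f)\le\varepsilon$, with $\varepsilon$ known, and let $n\ge3$. With probability at least $0.8$, the estimator $\hat f_n$ is computed in time polynomial in $n,d,L$ and satisfies*

$$d_{TV}(\hat f_n,f)\le Cj\Big(\varepsilon+\frac d{\sqrt n}\Big)\ln^Cn+C\inf_k\Big\{a_k(p)+\sqrt{k/n}\Big\}.$$

*In particular, for $f\in\mathscr E(d,k)$,*

$$H^2(\hat f_n,f)\le d_{TV}(\hat f_n,f)\le Ck(\varepsilon+d/\sqrt n)\ln^Cn.\tag{3.1}$$

The estimator does not use $j$ or $k$. For the converse we need a hardness assumption, understood in the same model of computation as the estimators.

**Condition $\mathscr L$.** Let $w$ be uniform on the unit sphere of $\mathbb R^m$, and put $\gamma_m=\sqrt{8\pi m}$. Given $w$, consider i.i.d. pairs $(x,z)$ with $x\sim\mathscr N(0,I_m)$ in two cases.

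- In the *planted case*, $z=\gamma_mw^Tx+g\bmod2\pi$, with an independent $g\sim\mathscr N(0,1)$.
- In the *null case*, $z$ is independent of $x$ and uniform on $[0,2\pi)$.

No algorithm with running time polynomial in $m$ distinguishes the two cases with advantage $1/4$ for all large $m$.

This is continuous learning with errors, with parameters $2\sqrt m$ and $(2\pi)^{-1/2}$ in the notation of [4]. That paper gives a quantum reduction to it from worst-case lattice problems with polynomial approximation factors. See also [12].

We call an estimator *polynomial-time* if it produces, in time polynomial in $n$, a nonnegative function that can be evaluated in time polynomial in $n$. The function need not be elliptical.

**Theorem 3.2.** *Assume Condition $\mathscr L$. Fix rationals $a_1>0$, $a_2>2$, $a_3>0$ and $\eta>0$. Let $k=\lceil d^{a_1}\rceil$ and $n=\lceil d^{a_2}\rceil$, and let $\varepsilon=0$ or $\varepsilon=d^{-a_3}$. There is no polynomial-time estimator $\tilde f$ which, for all large $d$, all $f\in\mathscr E(d,k)$ and all $f_0$ with $d_{TV}(f_0,f)\le\varepsilon$, satisfies*

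$$H^2(\tilde f,f)\le d^{-\eta}\min\{1,k(\varepsilon+d/\sqrt n)\}$$

*with probability at least $2/3$. The same therefore holds for $d_{TV}$. The statement remains true if $\mu=0$, $L\le C\ln n$, and $p$ is one of two known densities.*

The next theorem follows from standard tools. It shows that the obstacle is computational.

**Theorem 3.3.** *For every $d,k\ge2$ and $n\ge3$ there are estimators $\check f$ and $\bar f$ such that, if $f\in\mathscr E(d,k)$ and $d_{TV}(f_0,f)\le\varepsilon$, then with probability at least $0.9$*

$$H^2(\check f,f)\le C\Big(\varepsilon+\frac{(d^2+k)\ln^2n}n\Big),\qquad d_{TV}(\bar f,f)\le C\Big(\varepsilon+\sqrt{\frac{(d^2+k)\ln n}n}\Big).$$

A gap also appears under smoothness and moment assumptions of the kind used in [14]. We impose them on the standardized radius, so that they are uniform in $d$. For $\beta\in\{1,2\}$ and rational $\tau>0$, let $\mathscr S(\beta,\tau,M)$ consist of the elliptical densities for which some increasing affine function of $R$ has a density $h\in C^\beta(\mathbb R)$ with

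$$\sup|h^{(\beta)}|\le M,\qquad\int|v|^\tau h(v)\,dv\le M.$$

**Theorem 3.4.** *Let $f_0=f\in\mathscr S(\beta,\tau,M)$ and $\gamma=\beta\tau/(\tau+1)$.*

(a) *Some estimator satisfies, with probability at least $0.9$,*
$$H^2(\check f,f)\le C_{\tau,M}\big\{(n^{-1}\ln^2n)^{\gamma/(\beta+1)}+d^2n^{-1}\ln^2n\big\}.$$

(b) *Assume Condition $\mathscr L$, and let $M$ exceed a constant depending on $\tau$. Let $n=\lceil d^{a_2}\rceil$ with rational $a_2>2$, and let $\eta>0$. No polynomial-time estimator satisfies $H^2(\tilde f,f)\le d^{-\eta}(d/\sqrt n)^\gamma$ with probability at least $2/3$ throughout the class for all large $d$.*

For example, take two derivatives and five moments. The dimension-free rate $n^{-5/9}$ is then attainable, up to logarithms, for $d\le n^{2/9}$. Under Condition $\mathscr L$ it is not attainable in polynomial time when $d\asymp n^s$ with rational $s\in(1/6,1/2)$.

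We do not claim that the bound in Theorem 3.4(b) is sharp. Also, Theorem 3.2 does not cover bounded $k$.

## 4. Proofs

We call a variable *subexponential* if its tails are bounded by $Ce^{-cx}$. By hypercontractivity, a polynomial of degree at most two with unit $L^2(\sigma)$ norm is subexponential, and hence has $L^1(\sigma)$ norm at least $c$. By rotation invariance $|\Phi|$ is constant, and $|\Phi|\le2d$.

In the proof of Theorem 3.1 we condition on the blocks already used. Terms $o(1)$ are uniform as $n\to\infty$.

**Lemma 4.1.** *Let a block be drawn from a law within total variation distance $\alpha\in[\varepsilon_0,1/4]$ of $Q$. Let $\xi$ have at most $4d^2$ components, with $|\xi|\le2d$. Suppose that $\langle e,\xi\rangle$ is subexponential under $Q$ for all unit vectors $e$, and that $\|\mathbb E_Q\xi\xi^T-I\|\le\beta$. With probability at least $1-C/n$, the weights at level $\alpha$ satisfy*

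$$\sup_E\Big|N^{-1}\sum_iw_i\mathbf 1_E(X_i)\xi(X_i)-\mathbb E_Q\mathbf 1_E\xi\Big|\le C\big(\alpha\lambda+\sqrt{\alpha\beta}\big).$$

*Here $E$ ranges over $\mathbb R^d$ and the complements of ellipsoids.*

**Proof.** Couple the block with an i.i.d. sample $X_i^\circ$ from $Q$. Outside an event of probability $1/n$, at most $2\alpha N$ points differ. Put $\xi_i^\circ=\xi(X_i^\circ)$ and $T=C\lambda$. If $A$ is large, then with probability at least $1-C/n$:

(i) $\|N^{-1}\sum\xi_i^\circ\xi_i^{\circ T}\|\le1+\beta+\alpha$;

(ii) $N^{-1}\sum\min\{\langle e,\xi_i^\circ\rangle^2,T^2\}\ge1-\beta-\alpha$ for all unit vectors $e$;

(iii) $\sup_E|N^{-1}\sum\mathbf 1_E(X_i^\circ)\xi_i^\circ-\mathbb E_Q\mathbf 1_E\xi|\le\alpha$.

Statement (i) is the matrix Bernstein inequality. In (ii), truncation changes the mean by at most $1/n$. Symmetrization and contraction bound the expected uniform deviation by $CTd/\sqrt N$.

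For (iii), symmetrize and condition on the sample. The sets $E$ have at most $N^{Cd^2}$ traces on it. For each trace, the norm of the Rademacher sum has mean at most $2d\sqrt N$, and its deviations are sub-Gaussian with variance factor $C\|\sum\xi_i^\circ\xi_i^{\circ T}\|$. So the expected supremum is at most $Cd\sqrt{\lambda/N}$. The bounded differences inequality completes (ii) and (iii).

Put $w_i'=w_i\mathbf 1\{X_i=X_i^\circ\}$. Then $\sum(1-w_i')\le4\alpha N$, and (ii) gives

$$N^{-1}\sum w_i'\langle e,\xi_i^\circ\rangle^2\ge1-\beta-C\alpha\lambda^2.$$

The weights $\mathbf 1\{X_i=X_i^\circ\}$ are feasible. By (i), the objective at $w$ is therefore at most $1+\beta+2\alpha$. Subtracting, we see that both

$$N^{-1}\sum(w_i-w_i')\langle e,\xi(X_i)\rangle^2\quad\text{and}\quad N^{-1}\sum(1-w_i')\langle e,\xi_i^\circ\rangle^2$$

are at most $C(\beta+\alpha\lambda^2)$. Each sum has total weight at most $4\alpha$. The Cauchy–Schwarz inequality and (iii) give the assertion. □

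From now on let $\Omega_*$ be the inverse scatter matrix of $f$ after Step 1. We normalize it to have trace $d$ and rescale $R$ accordingly. Let $\nu$ be the law of $R$.

**Lemma 4.2.** *With probability at least $0.99-o(1)$, we have $\|\Omega_*-I\|_F\le\varepsilon_1/2$.*

**Proof.** Under $f$, the direction of $W$ is distributed as that of an $\mathscr N(0,\Sigma)$ vector. Under $f_0$, the law of $W$ changes by at most $2\varepsilon$ in total variation. Measure the error of a scatter estimate by its relative Frobenius error after the best rescaling.

In bounded dimension, Tyler's estimator has error at most $1/4$ with probability $0.99$ from a constant number of observations. It is computed to this accuracy in $O(L)$ iterations [13, Theorems 1.1 and 1.2]. Since $\varepsilon=o(1)$, this covers the start of Step 1.

Suppose the current error is at most $\delta\le1/4$. We claim that under $f$ the law of (2.1) is within total variation distance

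$$C\big(\sqrt{(j'-j)/j}+\delta/\sqrt j\big)\tag{4.1}$$

of a centred normal law whose covariance is proportional to the leading $j'\times j'$ block of $\Sigma$.

To prove this we may take $W$ to be Gaussian. After a block triangular change of variables, (2.1) becomes

$$\big(a\chi_ju,\ a\chi_jg'/|g|\big),\qquad u=g/|g|,\quad a=(u^TQu)^{-1/2}.$$

Here $(g,g')$ is standard normal, $\operatorname{tr}Q=j$, $\|Q-I\|_F\le C\delta$, and the eigenvalues of $Q$ lie in $[c,C]$. Hence $\mathbb E|a-1|\le C\delta/j$ and $\mathbb E\big|a\chi_j/|g|-1\big|\le C/\sqrt j$.

Multiplying a standard normal vector in $\mathbb R^l$ by $s$ changes its law by at most $C\sqrt l\,|s-1|$. Apply this first to the second component, given $(g,\chi_j)$, and then to $a\chi_j$, given $u$. This proves (4.1).

While $j<d$ we can thus use $\alpha=C\sqrt{c_1}$ in (G). For small $c_1$ the error stays below $1/4$.

If $d\ge\lambda^5$, use $\alpha=C(\varepsilon_0+\delta/\sqrt d)$ in the remaining updates, where $\delta$ is the current error bound. Each update replaces $\delta$ by $\delta/2+C\lambda^2\varepsilon_0$.

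If $d<\lambda^5$, the whitened scatter matrix has bounded condition number. For $i\ne j$ the ratio $W_i/W_j$ is Cauchy, with median $\Sigma_{ij}/\Sigma_{jj}$ and scale of order one. By exchangeability of the standardized coordinates, $|W_i/W_1|$ has median $(\Sigma_{ii}/\Sigma_{11})^{1/2}$. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality gives entrywise error $C\varepsilon_0$.

In both cases the final error is $O(\lambda^5\varepsilon_0)=o(\varepsilon_1)$. □

**Lemma 4.3.** *With conditional probability $1-o(1)$, Step 2 stops after $O(\lambda)$ rounds, and then*

$$|\mu|\le\rho,\qquad\mathbb E\min\{1,t_0/R\}\le2\varepsilon_2.\tag{4.2}$$

**Proof.** By the DKW inequality, each $I_j$ contains $\mu_j$ and has probability at most $4\varepsilon_0$ under the $j$th marginal of $f$. That marginal is the law of $\mu_j+s_jRU_1$ with $s_j\le2$. Also $\mathbb P\{|U_1|\le x\}\ge c\min\{1,\sqrt d\,x\}$. So the initial value $\rho_0$ satisfies $|\mu|\le\rho_0$ and $\mathbb E\min\{1,\rho_0/R\}\le C\varepsilon_0$.

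Consider a round with $|\mu|\le\rho$. Put $\bar R=\max\{R,t\}$ and $a=\mathbb E(t/\bar R)$. For $x=s\mu+R\Omega_*^{-1/2}U$ with $s\in[0,1]$,

$$\max\{|x|,t\}=\bar R\,\big(1+O(\varepsilon_1+\rho/\bar R)\big).\tag{4.3}$$

Hoeffding's inequality therefore gives $|\hat a-a|\le o(a)+C\varepsilon_0$. So stopping implies (4.2), and the procedure stops at the latest when $t\le\rho_0$.

If it does not stop, then $a\ge\varepsilon_2/2$ and $\hat a/a=1+o(1)$. By (4.3), under $f$ and for unit vectors $e$,

$$\langle e,\xi\rangle=\frac R{\bar R}\sqrt d\,\langle e,\Omega_*^{-1/2}U\rangle\big(1+O(\varepsilon_1+\rho/\bar R)\big)+O(\sqrt d\rho/\bar R).$$

This variable is subexponential. Both $1-R/\bar R$ and $\sqrt d\rho/\bar R$ are at most $t/\bar R$, so its second moment is $1+O(a)$. By Lemma 4.1, the weighted mean differs from $\mathbb E_f\xi$ by at most $C(\varepsilon_0\lambda+\sqrt{\varepsilon_0a})=o(a/\lambda^2)$.

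The Jacobian of $\xi/\sqrt d$ is

$$\big(I-\mathbf 1\{|x|>t\}xx^T/|x|^2\big)\big/\max\{|x|,t\}.$$

At the points in (4.3) it lies between $(I-UU^T-o(1)I)/\bar R$ and $(1+o(1))I/\bar R$. For $s=0$ the mean of $\xi(x)$ vanishes by symmetry. Integration over $s$ gives

$$\mathbb E_f\xi=\sqrt d\,(a/t)J\mu,$$

where $J$ is symmetric with spectrum in $[\frac12-o(1),1+o(1)]$. The new origin is thus within $(\frac12+o(1))\rho\le3\rho/4$ of $\mu$. The lemma follows by induction. □

Assume the conclusions of Lemmas 4.2 and 4.3, and put $\theta_*=(\Omega_*,\Omega_*\mu)\in K$. Let $f_\theta$ be the elliptical density with radius function $r_\theta$ and radial density $p$, so that $f=f_{\theta_*}$.

For $t\ge t_0/2$ and $|u|=1$, convexity shows that $\{s\ge0:r_\theta(su)\le t\}$ is an interval $[0,s_\theta(t,u)]$. Its endpoint increases with $t$, and $s_\theta(t,u)=t(1+O(\lambda^{-2}))$. Let $Q_\theta$ be the law of $s_\theta(\max\{R,t_0/2\},U)\,U$. Under $Q_\theta$ the direction seen from the origin is exactly uniform.

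**Lemma 4.4.** *For all $\theta\in K$, we have $d_{TV}(f_\theta,Q_\theta)\le C\varepsilon_2$.*

**Proof.** Condition on $R=r\ge t_0/2$. A point drawn from $f_\theta$ is then determined by its direction. This is the direction of $\Omega^{-1/2}(U+y)$, where $|y|\le C\rho/r=o(d^{-1/2})$. The direction of $U+y$ has $\sigma$-density

$$(y^Tu+\varkappa)^{d-1}/\varkappa,\qquad\varkappa=\big(1-|y|^2+(y^Tu)^2\big)^{1/2}.$$

The logarithm of this density is $O(d|y^Tu|+d|y|^2)$, so its distance from $\sigma$ is at most $C\sqrt d\,|y|$. By comparison of normal laws, the direction of $\Omega^{-1/2}U$ is within $C\varepsilon_1$ of $\sigma$. Integrate over $r$ and use (4.2), which also bounds $\nu(0,t_0/2)$. □

Lemma 4.1 with $Q=Q_{\theta_*}$ and $\beta=0$ now gives, with probability at least $1-C/n$,

$$\sup_{\theta\in K,\ t\ge t_0}|\hat S(\theta,t)-S(\theta,t)|\le\varepsilon_3,\tag{4.4}$$

where

$$S(\theta,t)=\mathbb E\,\mathbf 1\{R>\zeta_U(t)\}\Phi(U),\qquad\zeta_u(t)=r_{\theta_*}(s_\theta(t,u)u).$$

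Fix $\theta\ne\theta_*$ in $K$ and write $(\Delta,b)=\theta_*-\theta$. With the convention $0/0=0$, put

$$\ell(t)=\frac{t\|\Delta\|_F}d+\frac{|b|}{\sqrt d},\qquad V(u)=1+\frac{d|u^T\Delta u|}{\|\Delta\|_F}+\frac{\sqrt d\,|b^Tu|}{|b|}.$$

Then $V(U)$ is subexponential and $V\le Cd$. The vector $z=z_t(\Delta,b)$ satisfies

$$|z|^2=\frac{2t^4\|\Delta\|_F^2}{d(d+2)}+\frac{4t^2|b|^2}d\asymp t^2\ell(t)^2.$$

With $s=s_\theta(t,u)$,

$$\zeta_u(t)^2-t^2=s^2u^T\Delta u-2s\,b^Tu+c_\theta,\qquad|c_\theta|\le C(\rho^2\|\Delta\|_F+\rho|b|),\tag{4.5}$$

where $c_\theta$ depends on neither $t$ nor $u$. For $t\ge t_0$ it follows that

$$\zeta_u(t)^2=t^2+\langle z,\Phi(u)\rangle+O\big(\lambda^{-2}|z|V(u)\big).\tag{4.6}$$

Differentiating the two radius functions along the ray also gives

$$\zeta_u'(t)=1+O(\varepsilon_1+\rho/t).\tag{4.7}$$

**Lemma 4.5.** *On the event (4.4), Step 3 stops after $O(d^4(L+\lambda))$ iterations. Either $\hat\theta=\theta_*$, or for $\theta=\hat\theta$ we have*

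$$\nu\big(t-c\ell(t),\,t+c\ell(t)\big)\le C\varepsilon_4\qquad(t\ge t_0).\tag{4.8}$$

**Proof.** Since $S(\theta_*,t)=0$, the procedure stops if it reaches $\theta_*$. For $\theta\ne\theta_*$ and $t\ge t_0$, put

$$Z=\zeta_U(t)^2,\qquad\pi(r)=\min\{\mathbb P(Z<r^2),\mathbb P(Z\ge r^2)\},\qquad\Pi=\int\pi\,d\nu.$$

For a centred subexponential variable $Y$, truncation at $C\lambda$ gives

$$|\mathbb E\,Y\mathbf 1\{Z<r^2\}|\le C(\lambda\pi(r)+1/n).\tag{4.9}$$

In particular $|S(\theta,t)|\le C(\lambda\Pi+1/n)$.

Let $Z'=Z-\mathbb EZ$. For $y>0$,

$$\mathbb E\,Z'\mathbf 1\{Z'\ge y\}\ge\mathbb P(Z'\ge y)\,\mathbb E(Z'\mid Z'>0)\ge\tfrac12\mathbb P(Z'\ge y)\,\mathbb E|Z'|.$$

The corresponding inequality holds for the lower tail when $y\le0$. By (4.6), $\mathbb E|Z'|\ge c|z|$. Hence $\mathbb EZ'\mathbf 1\{Z<r^2\}\le-c|z|\pi(r)$. Apply (4.9) to the centred remainder in (4.6) and integrate over $r$. This yields

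$$\langle z,S(\theta,t)\rangle\le(-c\Pi+1/n)|z|.\tag{4.10}$$

Next apply the Paley–Zygmund inequality to the positive and negative parts of $\langle z,\Phi(U)\rangle$. By (4.6), each of the events $\pm(Z-t^2)\ge c|z|$ has probability at least $c$. Therefore

$$\Pi\ge c\,\nu\big(t-c\ell(t),\,t+c\ell(t)\big).$$

When the procedure stops, $|S(\theta,t)|\le2\varepsilon_4$ for every $t\ge t_0$. So (4.10) gives (4.8).

It remains to bound the number of cuts. If $|\hat S(\theta,t)|>\varepsilon_4$, then $\Pi\ge c\varepsilon_4/\lambda$. By (4.4) and (4.10),

$$\langle z,\hat S(\theta,t)\rangle\le-\varepsilon_3|z|.$$

Moreover, $\pi(r)=0$ unless $|r^2-t^2|\le Cd|z|$. Since $\Pi>1/n$, the definition of $L$ forces $|z|\ge c2^{-L}t^2/d$.

We also have $|\hat S|\le2d$ and $|z_t(\Delta',b')|\le2t^2(\|\Delta'\|_F+|b'|/\rho)$. Thus every half-space (2.2) contains the ball of radius $c\varepsilon_02^{-L}d^{-2}$ about $\theta_*$, and so does $K$. The dimension is $O(d^2)$, and the volume bound for the ellipsoid method completes the proof. □

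**Lemma 4.6.** *If $p$ has $j$ monotone pieces and (4.8) holds, then $d_{TV}(f,f_\theta)\le Cj\varepsilon_4$.*

**Proof.** Compare $Q_{\theta_*}$ and $Q_\theta$ along each ray, using $t=r_\theta(x)$ as the coordinate. Lemma 4.4 and (4.2) give

$$d_{TV}(f,f_\theta)\le C\varepsilon_2+\int\!\!\int_{t_0}^\infty|p(\zeta_u(t))\zeta_u'(t)-p(t)|\,dt\,\sigma(du).\tag{4.11}$$

Fix $u$ and write $\zeta=\zeta_u$. By (4.6), $|\zeta(t)-t|\le CV(u)\ell(t)$, and $\zeta(t)\in[t/2,2t]$. So the interval between $t$ and $\zeta(t)$ is covered by $(0,t_0]$ and $CV(u)$ of the intervals in (4.8). Its $\nu$-measure is at most $\Lambda=CV(u)\varepsilon_4$.

Write $p=p_1+\dots+p_j$, where $p_i$ is the restriction of $p$ to its $i$th monotone piece. Each $p_i$ is unimodal.

The values $t$ for which the mode of $p_i$ lies between $t$ and $\zeta(t)$ form an interval $J_0$. Each of $J_0$ and $\zeta(J_0)$ is contained in an interval with endpoints of the form $t,\zeta(t)$. Hence

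$$\int_{J_0}\big(p_i(\zeta)\zeta'+p_i\big)\le2\Lambda.$$

By (4.5), $\zeta(t)-t$ changes sign at most twice. So $[t_0,\infty)\setminus J_0$ splits into at most four intervals $J$, on each of which $p_i(\zeta)-p_i$ has constant sign. On such an interval,

$$\int_J|p_i(\zeta)\zeta'-p_i|\le\Big|\int_J(p_i(\zeta)\zeta'-p_i)\Big|+2\int_Jp_i(\zeta)|\zeta'-1|.$$

The first term on the right is at most $2\Lambda$. Sum over $J$ and $i$, and use (4.7) and (4.2). The inner integral in (4.11) is then at most $10j\Lambda+C\varepsilon_2$. Finally, $\mathbb EV(U)\le C$. □

**Proof of Theorem 3.1.** By Lemmas 4.2–4.6, with probability at least $0.99-o(1)$, Steps 1–3 take polynomial time and $d_{TV}(f,f_{\hat\theta})\le Cj\varepsilon_4$. The radii used in Step 4 then have a density within $\varepsilon+Cj\varepsilon_4$ of $p$.

Apply (P) to the best pair $(l,s)$. With probability at least $1-1/n$, minimum distance selection among at most $n^2$ candidates multiplies the error by at most 3 and adds $C\sqrt{\lambda/n}$. Hence, with conditional probability at least $0.9-1/n$,

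$$d_{TV}(\hat f_n,f_{\hat\theta})=d_{TV}(\hat p,p)\le Cj\varepsilon_4+C\inf_k\{a_k(p)+\sqrt{k/n}\}.$$

This proves the first bound. A member of $\mathscr P(k)$ has at most $k$ monotone pieces, which gives (3.1). □

**Proof of Theorem 3.3.** We may assume $d^2+k\le n$. On each of at most $k$ shells, a member of $\mathscr E(d,k)$ equals $P(r)/r^{d-1}$. Here $P$ is a polynomial and $r$ is the norm of an affine function of $x$.

The sign of $a+b\sqrt y$ is determined by the signs of $a$, $b$ and $a^2-b^2y$. For fixed $(l,s)$, the subgraphs of these densities are therefore described by $O(k^2)$ polynomial inequalities of degree $O(d+k)$ in $O(d^2+k)$ parameters. The same holds for the sets $\{f_1>f_2\}$.

A class described by $u$ inequalities of degree $D$ in $q$ parameters has VC dimension $O(q\ln(uD))$ [11]. Taking the union over $(l,s)$, both of our classes have VC dimension at most $V_0=C(d^2+k)\ln n$.

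Work on a countable dense subclass. For a VC-subgraph model, the squared Hellinger error of the rho-estimator is, with probability $0.95$, at most a constant times the sum of the squared bias and $V_0\ln n/n$ [2]. With the same probability, the minimum distance estimator has total variation error at most three times the bias plus $C\sqrt{V_0/n}$ [6]. The triangle inequality completes the proof. □

We turn to the lower bounds, for which notation is introduced afresh. Let $m\to\infty$ and $d=m^J$, where $J\ge10$ is a large fixed integer. Let $n=\lceil d^{a_2}\rceil$. There are two variants:

- the *exact variant*, with $\delta=d/(3\sqrt n)$;
- the *contaminated variant*, with $\delta=\varepsilon/\ln n$, used when $\varepsilon=d^{-a_3}>d/\sqrt n$.

Put

$$\kappa=2\gamma_m\sqrt{1-2/m}\,/\delta\asymp\sqrt m/\delta.$$

Then $\kappa\le\sqrt n$ for large $m$. Choose $q\in(0,1]$, $W\in[1,n]$ and $B\le W$ with $\kappa B\ge m^3$. Let $\varphi_s$ be the $\mathscr N(0,s^2)$ density, and define

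$$h_0=(1-q)\varphi_1+q\varphi_W,\qquad h_1(v)\propto h_0(v)+q\varphi_W(v)\exp\Big(-\frac12-\frac{v^2}{2B^2}\Big)\cos\kappa v.\tag{4.12}$$

For $\omega\sim\mathscr N(\kappa,B^{-2})$ we have $\mathbb E\cos\omega v=\exp(-v^2/(2B^2))\cos\kappa v$. So the normalizing constant in (4.12) is $1+q\,\mathbb E\exp(-\frac12-\frac12W^2\omega^2)$. It tends to 1 faster than any power of $n$. Put $\Gamma=H^2(h_0,h_1)$.

Split a unit vector as $u=(u',u'')$, with dimensions $d'=\lceil d/2\rceil$ and $d-d'$. Put $\psi(u)=d\,u'u''^T$, and regard matrices of this size as vectors. Then

$$|\psi|\le d/2,\qquad\mathbb E\psi(U)\psi(U)^T=\frac d{d+2}I.\tag{4.13}$$

**Lemma 4.7.** *From the pairs in Condition $\mathscr L$ one can generate triples $(u_i,\omega_i,z_i)$, $i\le3n$, in polynomial time. Up to total variation $o(1)$, their law is as follows. The variables $u_i\sim\sigma$, $\omega_i\sim\mathscr N(\kappa,B^{-2})$, $g_i\sim\mathscr N(0,1)$ and an unobserved standard Gaussian matrix $G$ are independent. In the planted case*

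$$z_i=\omega_i(\delta/d)\langle G,\psi(u_i)\rangle+g_i\bmod2\pi.$$

*In the null case the $z_i$ are uniform and independent of everything else.*

**Proof.** Draw independent standard Gaussian $d'\times(d-d')$ matrices $G_1,\dots,G_m$. The matrix $G=\sum w_jG_j$ is standard Gaussian.

For each triple, first draw $\omega$ and $u''$. It remains to generate $y=u'/|u'|$, uniformly on the sphere of $\mathbb R^{d'}$. Let $F$ be the $m\times d'$ matrix whose rows are $\gamma_m^{-1}\omega\delta|u'|(G_ju'')^T$. Then

$$\gamma_mw^TFy=\omega(\delta/d)\langle G,\psi(u)\rangle.$$

So it suffices to arrange that $Fy=x$ for an input pair $(x,z)$.

Outside an event of probability $o(1/n)$, the following hold:

- $|\omega/\kappa-1|\le m^{-2}$;
- $4|u'|^2|u''|^2=1+O(d^{-1/4})$;
- the Gram matrix of the vectors $G_ju''/(\sqrt{d'}|u''|)$ is within $O(d^{-1/4})$ of $I$ in operator norm.

By the choice of $\kappa$, the spectrum of $D=FF^T/d'$ then lies in $[1-3/m,1-1/m]$. For uniform $y$, the vector $Fy$ has density

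$$c_{d',m}\det(D)^{-1/2}\big(1-x^TD^{-1}x/d'\big)_+^{(d'-m-2)/2},\qquad c_{d',m}\le(2\pi)^{-m/2}.$$

Since $(m+2)/d'\le1/m$, this is at most $(1-3/m)^{-m/2}\le5$ times the standard normal density, for large $m$.

Rejection sampling on $x$ therefore produces a pair $(x,z)$ whose first component has this density. It takes five trials on average and preserves the law of $z$ given $x$. Now draw $y$ uniformly from $\{|y|=1,\ Fy=x\}$. The resulting $y$ is uniform, conditionally on $w$, the $G_j$, $\omega$ and $u''$. A union bound over the $3n$ triples finishes the proof. □

**Lemma 4.8.** *Suppose that $\Gamma/\delta^2\to\infty$. In the contaminated variant suppose also that $q=W=1$. Let $\tilde h_0,\tilde h_1$ be densities supported in $[-n^2,n^2]$ with $d_{TV}(\tilde h_\iota,h_\iota)\le n^{-2}$ for $\iota=0,1$. Consider the centred elliptical densities $f$ with $\|\Sigma^{-1}-I\|\le1/2$ and*

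$$R=1+n^{-10}v,\qquad v\sim\tilde h_0\ \text{ or }\ v\sim\tilde h_1.$$

*Under Condition $\mathscr L$, no polynomial-time estimator has $H^2(\tilde f,f)=o(\Gamma)$ with probability at least $2/3$, uniformly over these $f$. The data have density $f$ in the exact variant, and any density within $\varepsilon$ of $f$ in the contaminated variant.*

**Proof.** Let $\iota=0$ in the null case and $\iota=1$ in the planted case. We first simulate the regression model

$$u\sim\sigma,\qquad y=\langle\Theta,\psi(u)\rangle+v,\qquad v\sim h_\iota\text{ independent of }u.\tag{4.14}$$

We then convert it into an elliptical model and use the estimator to find $\iota$.

Take the triples from Lemma 4.7 and write $\psi_i=\psi(u_i)$. Draw independent Bernoulli$(q)$ variables $b_i$. Put $s_i=W$ if $b_i=1$ and $s_i=1$ otherwise.

(i) *Exact variant.* Given the $u_i$ and $s_i$, consider the Gaussian model

$$\Theta\sim\mathscr N(0,I/(3n)),\qquad y_i=\langle\Theta,\psi_i\rangle+v_i,\qquad v_i\sim\mathscr N(0,s_i^2).\tag{4.15}$$

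Its posterior covariance is $D_*=(3nI+\sum s_i^{-2}\psi_i\psi_i^T)^{-1}$. By (4.13) and the matrix Chernoff inequality, $\|\sum\psi_i\psi_i^T\|\le6n$ with probability $1-o(1)$. On this event

$$D_*\succeq I/(9n)=(\delta/d)^2I.$$

Draw $(y_i)$ from its marginal law in (4.15). Then draw a normal vector $\Theta_0$ whose mean is the posterior mean and whose covariance is $D_*-(\delta/d)^2I$. Neither operation uses $G$. Define

$$\Theta=\Theta_0+(\delta/d)G.$$

Given $(y_i)$, this has exactly the posterior law. So $(\Theta,(y_i))$ has the joint law (4.15), although the algorithm does not know $\Theta$.

Accept the pair $(u_i,y_i)$ with probability

$$\tfrac12\big\{1+b_i\cos\big(\omega_i(y_i-\langle\Theta_0,\psi_i\rangle)-z_i\big)\big\}.\tag{4.16}$$

In the null case this averages to $1/2$ over $z_i$. In the planted case the argument of the cosine is $\omega_iv_i-g_i$ modulo $2\pi$. Averaging over $b_i$, $\omega_i$ and $g_i$ gives (4.12).

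Thus, given $\Theta$, the accepted pairs are i.i.d. from (4.14). With probability $1-o(1)$ there are at least $n$ of them, and we keep the first $n$.

(ii) *Contaminated variant.* Put $\Theta_0=0$ and $\Theta=(\delta/d)G$. Draw independent $y_i\sim\mathscr N(0,1)$ and accept according to (4.16).

Given $\Theta$, the unnormalized density of an accepted pair is as in (i), except that $\varphi_1(y)$ replaces $\varphi_1(y-\langle\Theta,\psi(u)\rangle)$. By (4.13), its law is within $C|\Theta|$ of (4.14). With probability $1-o(1)$ this is at most $C\delta=o(\varepsilon)$, and again at least $n$ pairs are accepted.

(iii) *Passage to an elliptical law.* In both variants, $|\Theta|\le1$ and $|\Theta-\Theta_0|\le\delta$ with probability $1-o(1)$. Give the estimator the points $X=(1+n^{-10}y)u$. Let $f$ be the density in the statement with $v\sim\tilde h_\iota$ and

$$u^T\Sigma^{-1}u=a(u)^2:=1-2n^{-10}\langle\Theta,\psi(u)\rangle.$$

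In the coordinates $(u,y)$, its density with respect to $\sigma(du)\,dy$ is

$$\det(\Sigma)^{-1/2}a^{1-d}\,\tilde h_\iota\big(ay-n^{10}(1-a)\big).$$

Here $a$ and the prefactor equal $1+O(d^2n^{-10})$, and

$$n^{10}(1-a)=\langle\Theta,\psi(u)\rangle+O(d^2n^{-10}).$$

Also $\int(1+|v|)|h_\iota'(v)|\,dv\le C\kappa W\le n^2$. Hence $f$ is within $O(n^{-2})$ of (4.14) in total variation.

In the exact variant, the whole sample is thus within $o(1)$ of a sample from $f$. In the contaminated variant, it is drawn from a density within $\varepsilon$ of $f$. An estimator as in the statement therefore has $H^2(\tilde f,f)=o(\Gamma)$ with probability at least $2/3-o(1)$.

(iv) *The test.* Work in the coordinates $(u,y)$, and set $\tilde f=0$ for $y\le-n^{10}$. The density $f_*(u,y)=h_0(y-\langle\Theta_0,\psi(u)\rangle)$ is known to the algorithm. Put

$$T=\int\min\Big\{\big(\sqrt{\tilde f}-\sqrt{f_*}\big)^2,\ f_*\Big\}.$$

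The quantity $\sqrt T$ is 1-Lipschitz in each of $\sqrt{\tilde f}$ and $\sqrt{f_*}$, with respect to the $L^2$ norm.

By convexity, $H^2(h_0,h_0(\cdot-x))\le x^2/8$. So replacing $\Theta_0$ by $\Theta$ changes $f_*$ by at most $\delta^2=o(\Gamma)$ in squared Hellinger distance. Furthermore $h_1\le2h_0$, and $\Gamma\ge1/n$ for large $m$. Whenever the estimator succeeds, we conclude that $T=o(\Gamma)$ if $\iota=0$ and $T=(2+o(1))\Gamma$ if $\iota=1$.

Both $T$ and $\Gamma$ are expectations of bounded computable functions, under $f_*$ and $h_0$ respectively. With $n^3$ simulations they are found to within $o(\Gamma)$. Comparing them distinguishes the two cases with advantage at least $1/3-o(1)$, in time polynomial in $m$. This contradicts Condition $\mathscr L$. □

**Proof of Theorem 3.2.** Use the exact variant if $\varepsilon\le d/\sqrt n$, and the contaminated variant otherwise. By decreasing $\eta$ we may assume that $\min\{k,1/\delta\}\ge d^\eta$. Take $J\ge10/\eta$, and choose

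$$q=W=1,\qquad B=d^{-\eta/2}\min\{1,k\delta\}.$$

Then $\kappa B\asymp\sqrt m\,d^{-\eta/2}\min\{k,1/\delta\}$. So $\kappa B\ge m^3$ and $\kappa B\ln^2n=o(k)$. By (4.12),

$$\Gamma\asymp\int\varphi_1(v)\exp(-v^2/B^2)\cos^2(\kappa v)\,dv\asymp B.$$

Thus $\Gamma/\delta^2\to\infty$, and the error bound in the theorem is $o(\Gamma)$.

It remains to choose piecewise polynomial $\tilde h_\iota$. Divide $[-B\ln n,B\ln n]$ into intervals of length at most $1/\kappa$. On the rest of $[-\ln n,\ln n]$, discard the oscillating term and use intervals of length at most 1. Outside $[-\ln n,\ln n]$, use zero.

The functions to be approximated are entire. They are bounded by a constant on the complex discs about the midpoints, of radius $1/\kappa$ in the first region and 1 in the second. Taylor polynomials of degree $C\ln n$ therefore have uniform error at most $n^{-4}$. Add $n^{-4}$ on these intervals and normalize.

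This gives densities within $n^{-2}$ of $h_\iota$, with $O(\kappa B\ln^2n)\le k$ coefficients. They are bounded, so $L\le C\ln n$. Lemma 4.8 applies. □

**Proof of Theorem 3.4.** (a) Interpolate $h$ linearly with about $k/4$ pieces on the part of $[-T,T]$ that corresponds to positive radii, and normalize. The $L^1$ error is at most $C_{\tau,M}\{T(T/k)^\beta+T^{-\tau}\}$. Optimizing over $T$ gives

$$a_k(p)\le C_{\tau,M}\,k^{-\beta\tau/(\beta+\tau+1)}.$$

Apply Theorem 3.3 with this approximation error in place of $\varepsilon$, and optimize over $k$.

(b) Use the exact variant with

$$W=B=\kappa^{\beta/(\tau+1)},\qquad q=W^{-\tau}=\kappa^{-\gamma}.$$

Then $W\le n$, and $\kappa B\ge m^3$ if $J$ is large. Since $q\kappa^\beta/W=qW^\tau=1$, the $\beta$th derivatives and the $\tau$th absolute moments of $h_0$ and $h_1$ are bounded by a constant depending only on $\tau$. A smooth cut-off at $\pm n^2$, followed by normalization, preserves this and gives $\tilde h_0$ and $\tilde h_1$.

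On $W\le|v|\le2W$ we have $\varphi_1\le q\varphi_W$ for large $m$, so $\Gamma\ge cq$. Also $\Gamma\le d_{TV}(h_0,h_1)\le Cq$. Hence

$$\Gamma\asymp m^{-\gamma/2}\delta^\gamma.$$

Because $\gamma<2$, a large $J$ ensures both $\Gamma/\delta^2\to\infty$ and $d^{-\eta}\delta^\gamma=o(\Gamma)$. Lemma 4.8 completes the proof. □
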